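# Smooth Formulations of Support Vector Machines: an Asymptotically Sharp Trade-off between Accuracy and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how closely a support vector machine (SVM) can approximate the hard-margin hyperplane while depending stably on the training data. We consider $l\ge4$ vectors in a Hilbert space of dimension $d\geq 2$, forming two classes of equal size with margin at least one. A perturbation is measured by the largest displacement of a vector. Among all rules whose unit normal always lies within angle $\arctan\epsilon$ of the hard-margin normal, $0<\epsilon\le1$, the least Lipschitz constant has order $\sqrt{\min(d,\ln l)}/\epsilon$. In infinite dimensions it is $(1+o(1))\sqrt{(\ln l)/8}\,/\epsilon$ as $l\to\infty$ and $\epsilon\to0$, and an explicit convex penalty attains this value. The lower bound also determines, with its leading constant, the best worst-case convergence rate of smooth convex monotone penalties. For the usual quadratic penalty we find the worst-case error exactly and show that it is far from this optimum.

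## 1 Introduction

Let $X=(x_1,\dots,x_l)$ be training vectors, already mapped into a real Hilbert space $H$ of dimension $2\le d\le\infty$. Throughout, $l=2k\ge4$, and the labels are $y_1=\dots=y_k=1$ and $y_{k+1}=\dots=y_l=-1$. The hard-margin SVM is

$$(P_0)\qquad \min\ \tfrac12\langle w,w\rangle\quad\text{subject to}\quad y_i(\langle w,x_i\rangle+b)\ge1,\ i=1,\dots,l.$$

In practice the constraints are replaced by a penalty $\Psi$:

$$(P_\Psi)\qquad \min\ \tfrac12\langle w,w\rangle+\Psi(\xi),\qquad \xi_i\equiv1-y_i(\langle w,x_i\rangle+b).$$

Lin (2001) studied two choices in spaces of arbitrary dimension. For separable data, the penalty $C\sum_i\max(\xi_i,0)$ returns the solution $w_0$ of $(P_0)$ once $C$ is large. The quadratic penalty $\frac C2\sum_i\max(\xi_i,0)^2$ may never return $w_0$, but its solution converges to $w_0$ as $C\to\infty$. In exchange, the quadratic formulation depends more regularly on the data, and it is often used in gradient-based model selection (Chapelle et al. 2002). We determine how much any other formulation can improve on this exchange.

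Write $\gamma(X)=1/\|w_0\|$ for the margin and $\nu(X)=w_0/\|w_0\|$ for the normal. To fix the scale, let $\mathcal X$ consist of all separable $X$ with $\gamma(X)\ge1$, and put $\|X-X'\|=\max_i\|x_i-x_i'\|$. A *rule* is any map $A$ from $\mathcal X$ to the unit sphere of $H$. Its *error* and *sensitivity* are

$$\operatorname{err}(A)=\sup_X\tan\angle(A(X),\nu(X)),\qquad L(A)=\sup_{X\ne X'}\frac{\|A(X)-A(X')\|}{\|X-X'\|}.$$

The error is infinite if some angle is at least $\pi/2$. Define

$$\Lambda(\epsilon)=\inf\{L(A)\mid \operatorname{err}(A)\le\epsilon\}.$$

Our main result is that, for all sufficiently large $l$, all $d\ge1+4\ln^2l$, and all $\epsilon>0$,

$$\frac{\sqrt{2\ln l}-3}{4\epsilon\sqrt{1+\epsilon^2}}\ \le\ \Lambda(\epsilon)\ \le\ 1+\frac{\sqrt{2\ln l}}{4\epsilon}.\tag{1.1}$$

The lower bound covers every rule, whether or not it comes from an optimization problem. The upper bound is achieved by a problem $(P_\Psi)$.

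The closest earlier bounds are of two kinds. The first concerns the log-sum-exp smoothing of the maximum (Nesterov 2005). Epasto et al. (2020) found the optimal order of the Lipschitz constant of soft-max maps, and Samakhoana and Grimmer (2025) showed that log-sum-exp is within a small constant factor of the best smoothing. In SVM terms these results concern multipliers and objective values. They do not give a lower bound for the hyperplane, since very different multipliers can produce the same $w$. For our problem, log-sum-exp turns out to lose a factor $\sqrt2$.

The second kind concerns choosing a point from each convex body in $R^d$. The best Lipschitz constant has order $\sqrt d$ and is attained by the Steiner point (see Przesławski and Yost 1989). That problem involves neither an accuracy $\epsilon$ nor a number of vectors. It is also known that the minimum-norm point of a convex set is Hölder continuous in the set with exponent $1/2$ (see Attouch and Wets 1993). This leaves open whether approximate solutions behave better.

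In Section 2 we prove the upper bounds and analyze the quadratic penalty. In Section 3 we prove the lower bounds and apply them to smooth penalties, to training sets of unbounded size, and to the Gaussian kernel. Section 4 contains conclusions.

## 2 Error and Sensitivity of SVM Formulations

We use the following facts from Lin (2001). A feasible $(P_0)$ is solvable, $w_0$ is unique, and $w_0=\sum_i\alpha_iy_ix_i$ for multipliers $\alpha\ge0$ that satisfy $y^T\alpha=0$ and vanish on inactive constraints. The problem with the quadratic penalty is always solvable.

Let $e$ be the vector of ones, and set

$$\Delta=\{a\ge0\mid e^Ta=1,\ y^Ta=0\},\qquad S(X)=\Big\{\sum_ia_iy_ix_i\ \Big|\ a\in\Delta\Big\}.$$

The Hausdorff distance between $S(X)$ and $S(X')$ is at most $\|X-X'\|$. Primes will mark quantities belonging to $X'$. The first lemma is the familiar nearest-point description of the SVM (Bennett and Bredensteiner 2000), together with the Hölder estimate mentioned above.

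**Lemma 2.1** *If $X$ is separable, then $\gamma\nu\in S(X)$, and $\langle q,\nu\rangle\ge\gamma$ for all $q\in S(X)$. If $X'$ is also separable, then*

$$\|\nu-\nu'\|^2\le 4\|X-X'\|/(\gamma+\gamma').$$

**Proof.** Complementarity gives $e^T\alpha=\|w_0\|^2$, so $\gamma\nu=w_0/e^T\alpha\in S(X)$. Averaging the constraints with weights $a\in\Delta$ gives $\langle w_0,q\rangle\ge1$. With $\delta=\|X-X'\|$, it follows that $\gamma\langle\nu,\nu'\rangle\ge\gamma'-\delta$ and $\gamma'\langle\nu,\nu'\rangle\ge\gamma-\delta$. Adding these proves the last claim. □

We also need the Dunkl–Williams inequality for nonzero $v,v'\in H$:

$$\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le\frac{2\|v-v'\|}{\|v\|+\|v'\|}.\tag{2.1}$$

If $h\le2$ denotes the left side, this follows from $\|v-v'\|^2=(\|v\|-\|v'\|)^2+\|v\|\|v'\|h^2$.

Call $\Psi:R^l\to R$ a *$\beta$-smooth penalty* if it is convex, differentiable, nondecreasing in each variable, and

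$$\|\nabla\Psi(\xi)-\nabla\Psi(\xi')\|_1\le\beta\|\xi-\xi'\|_\infty .$$

Such a function satisfies (Beck 2017, Theorem 5.8)

$$(\nabla\Psi(\xi)-\nabla\Psi(\xi'))^T(\xi-\xi')\ge\|\nabla\Psi(\xi)-\nabla\Psi(\xi')\|_1^2/\beta.\tag{2.2}$$

The necessary and sufficient optimality condition of $(P_\Psi)$ is

$$\alpha=\nabla\Psi(\xi)\ge0,\qquad w=\sum_i\alpha_iy_ix_i,\qquad y^T\alpha=0.\tag{2.3}$$

Put $\mu=e^T\alpha$. If $\mu>0$, then $a\equiv\alpha/\mu\in\Delta$ and $w/\mu\in S(X)$. Hence $\|w\|\ge\mu$ for $X\in\mathcal X$.

We call $\Psi$ *admissible* if $(P_\Psi)$ has a solution with $w\ne0$ for every $X\in\mathcal X$. By strict convexity $w$ is unique, so $A_\Psi(X)=w/\|w\|$ is a rule.

**Lemma 2.2** *If $\Psi$ is an admissible $\beta$-smooth penalty, then $L(A_\Psi)\le1+\sqrt\beta/2$. Moreover, at a solution for $X\in\mathcal X$, the angle between $w$ and $\nu$ is acute and*

$$\tan^2\angle(w,\nu)\le\frac1\mu\max_{\bar a\in\Delta}(\bar a-a)^T\xi.\tag{2.4}$$

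**Proof.** Let $q=w/\mu$, and let $\bar a\in\Delta$ represent $\gamma\nu$. Since $\langle q,\nu\rangle\ge\gamma\ge1$,

$$\frac{(\bar a-a)^T\xi}{\mu}=\langle q,q-\gamma\nu\rangle\ge\|q\|^2-\langle q,\nu\rangle^2\ge\tan^2\angle(q,\nu).$$

This proves (2.4).

Now take $X,X'\in\mathcal X$ at distance $\delta$, ordered so that $\|w'\|\le\|w\|$. Put $r_i=y_i(x_i-x_i')$, $D=\|w-w'\|$, and $t=\|\alpha-\alpha'\|_1$. Then

$$\xi_i-\xi_i'=-y_i\langle w-w',x_i\rangle-\langle w',r_i\rangle-y_i(b-b'),$$

$$\sum_i(\alpha_i-\alpha_i')y_ix_i=w-w'-\sum_i\alpha_i'r_i.$$

Substituting into (2.2) and using $y^T(\alpha-\alpha')=0$ gives

$$t^2/\beta\le-D^2+D\delta\mu'+t\delta\|w'\|.$$

Using $\mu'\le\|w'\|$ and maximizing over $t$, we obtain $D^2\le D\delta\|w'\|+\beta\delta^2\|w'\|^2/4$. Thus $D\le(1+\sqrt\beta/2)\delta\|w'\|$, and (2.1) completes the proof. □

The quadratic penalty has $\beta=Cl$. The next theorem gives the exact worst-case rate at which its normal converges.

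**Theorem 2.3** *For every $C>0$ the quadratic penalty is admissible, and its rule $A_C$ satisfies*

$$\operatorname{err}(A_C)=\sqrt{\frac{l-2}{8Cl}}.$$

*If $4$ divides $l$, then $\sqrt{Cl}/2\le L(A_C)\le1+\sqrt{Cl}/2$.*

**Proof.** Here $\alpha_i=C\max(\xi_i,0)$. If $\alpha=0$, then $w=0$ and $y_ib\ge1$ for all $i$, which is impossible. So $\|w\|\ge\mu>0$.

We have $\xi_i\le\mu a_i/C$, with equality when $a_i>0$. Hence the right side of (2.4) is at most $\max_{\bar a}(\bar a^Ta-a^Ta)/C$. In each class the weights sum to $1/2$. If the largest $a_i$ in a class is $1/2-t$, that class contributes to $\bar a^Ta-a^Ta$ at most

$$\tfrac12(\tfrac12-t)-(\tfrac12-t)^2-\frac{t^2}{k-1}=\frac t2-\frac{kt^2}{k-1}\le\frac{k-1}{16k}.$$

Therefore $\operatorname{err}(A_C)^2\le(k-1)/(8Ck)$.

For equality, take the planar data

$$x_1=(1,0),\qquad x_2=\dots=x_k=(1,s),\qquad x_{k+i}=-x_i,\tag{2.5}$$

which have $\gamma=1$ and $\nu=(1,0)$. Choose $s^2=k/(2C(k-1))$. Then (2.3) holds with

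$$b=0,\qquad \mu=\Big(1+\frac{k+1}{4kC}\Big)^{-1},\qquad w=\mu\Big(1,\frac{s(k-1)}{2k}\Big),$$

$a_1=a_{k+1}=(k+1)/(4k)$, and all other $a_i=1/(4k)$. The squared tangent is $(k-1)/(8Ck)$.

The upper bound on $L(A_C)$ is Lemma 2.2. For the lower bound, let $s=(Cl)^{-1/2}$. Place half of the first class at $(2+\delta,s)$ and half at $(2-\delta,-s)$, and let $x_{k+i}=-x_i$. These data are in $\mathcal X$ for $|\delta|\le1$, and by symmetry we may take $b=0$. Where all $\xi_i>0$, the objective is

$$\tfrac12\|w\|^2+\tfrac{Cl}2\big[(1-2w_1)^2+(\delta w_1+sw_2)^2\big].$$

At $\delta=0$ the minimizer of this quadratic has $w_1>0$ and all $\xi_i=1/(1+4Cl)>0$. So for small $\delta$ its minimizer is the true solution. Stationarity in $w_2$ gives $w_2/w_1=-\delta\sqrt{Cl}/2$. Now let $\delta\to0$. □

Thus, when $4$ divides $l$, the product of error and sensitivity is at least $\sqrt{(l-2)/32}$ for every $C$. To do better, we average log-sum-exp over its parameter:

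$$\Psi_\beta(\xi)=\frac1{2\beta}\int_0^{2\beta}M_t(\xi)\,dt,\qquad M_t(\xi)=\frac1t\ln\Big(\frac1l\sum_i\exp(t\xi_i)\Big).$$

**Theorem 2.4** *For every $\beta>0$, $\Psi_\beta$ is an admissible $\beta$-smooth penalty with error at most $\sqrt{(\ln l)/(2\beta)}$. Consequently $\Lambda(\epsilon)\le1+\sqrt{2\ln l}/(4\epsilon)$ for all $\epsilon>0$.*

**Proof.** The gradient of $M_t$ is the probability vector $p_t$ proportional to $(\exp(t\xi_i))_i$. For $g,h\in R^l$,

$$|g^T\nabla^2M_t\,h|=t\,|\mathrm{Cov}_{p_t}(g,h)|\le t\|g\|_\infty\|h\|_\infty.$$

So $M_t$ is a $t$-smooth penalty, and the average $\Psi_\beta$ is $\beta$-smooth.

Note that $M_t\ge e^T\xi/l$ and $M_t\ge\max_i\xi_i-(\ln l)/t$. Use the first bound for $t<\beta$ and the second for $t\ge\beta$. Since the classes have equal size,

$$\Psi_\beta(\xi)\ge|b|/2-\|w\|\max_i\|x_i\|-(\ln l)/(2\beta).$$

We may restrict $w$ to the span of the data, where the objective is therefore coercive and attains its minimum. As $\mu=1$, the solution has $w\ne0$.

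Finally, $p_t^T\xi$ is the derivative of $tM_t(\xi)$ with respect to $t$, the identity used in thermodynamic integration. Hence

$$a^T\xi=\frac1{2\beta}\int_0^{2\beta}p_t^T\xi\,dt=M_{2\beta}(\xi)\ge\max_i\xi_i-\frac{\ln l}{2\beta}.$$

The error bound follows from (2.4). For the last claim, take $\beta=(\ln l)/(2\epsilon^2)$ in Lemma 2.2. □

The averaging matters. Apply the plain $\beta$-smooth penalty $M_\beta$ to the data (2.5). Condition (2.3) holds with $b=0$ and $w=(1,\lambda s)$ whenever

$$\lambda/(1-\lambda)=(k-1)\exp(-\beta\lambda s^2).$$

For large $k$, take $\lambda=1-1/\ln k$ and solve for $s$. The tangent is $\lambda s=(1-o(1))\sqrt{(\ln l)/\beta}$, which is asymptotically $\sqrt2$ times the bound of Theorem 2.4.

In low dimensions we use a different rule, modeled on the Steiner point.

**Theorem 2.5** *If $d<\infty$, then $\Lambda(\epsilon)\le\sqrt d\,(1+1/(2\epsilon))$ for all $\epsilon>0$.*

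**Proof.** Let $P$ be the projection onto $S(X)$. Let $q\in S(X)$ be the average of $P(z)$ over the ball $\|z\|\le r\equiv2\epsilon$, and set $A(X)=q/\|q\|$. The map $2P-I$ is nonexpansive and $P(0)=\gamma\nu$, so $\|P(z)-z/2-\gamma\nu\|\le\|z\|/2$. Averaging gives $\|q-\gamma\nu\|\le\epsilon$. Since $\langle q,\nu\rangle\ge1$, the error is at most $\epsilon$.

Let $f(z)$ be the distance from $z$ to $S(X)$. Then $P(z)=z-\nabla(f^2/2)(z)$, and the divergence theorem gives

$$q=-\frac d{2r}\,\mathbb E\big[f(r\zeta)^2\zeta\big],$$

where $\zeta$ is uniform on the unit sphere. If $\|X-X'\|=\delta$, then on the sphere of radius $r$ we have $|f-f'|\le\delta$ and $f+f'\le\gamma+\gamma'+2r\le(1+r)(\gamma+\gamma')$. Also $\mathbb E|\langle h,\zeta\rangle|\le d^{-1/2}$ for every unit vector $h$. Thus

$$\|q-q'\|\le\sqrt d\,(1+1/r)\,\delta\,(\gamma+\gamma')/2.$$

Apply (2.1) with $\|q\|\ge\gamma$ and $\|q'\|\ge\gamma'$. □

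## 3 Lower Bounds

We place the two classes on parallel hyperplanes that can be tilted in $n$ independent directions. Each tilt turns the normal much more than it moves any training vector. An accurate rule may ignore one tilt, but it cannot ignore all of them. The averaging over edges of a cube below is a form of the argument of Enflo (1969).

**Lemma 3.1** *Suppose $d\ge n+1$, and the convex hull of $u_1,\dots,u_k\in[-1,1]^n$ contains $[-\rho,\rho]^n$, where $\rho>0$. Let $A$ have error at most $\epsilon=\tan\theta$, and let $0<\theta<\psi<\pi/2$. Then there are $X,X'\in\mathcal X$ with*

$$\|X-X'\|\le\frac{2\sin^2\psi}{\rho n\cos\psi},\qquad \|A(X)-A(X')\|\ge\frac{2\sin(\psi-\theta)}{\sqrt n}.\tag{3.1}$$

*In particular,*

$$L(A)\ge\frac{\rho\sqrt n}{4\epsilon\sqrt{1+\epsilon^2}}.\tag{3.2}$$

**Proof.** Identify a subspace of $H$ with $R\times R^n$. Put $s=\sin\psi$, $c=\cos\psi$, and $v_i=su_i/(\rho\sqrt n)$. For $\sigma\in\{-1,1\}^n$ and $1\le i\le k$, define

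$$\nu_\sigma=\Big(c,\frac{s\sigma}{\sqrt n}\Big),\qquad x_i^\sigma=\Big(\frac{1-s\sigma^Tv_i/\sqrt n}{c},\ v_i\Big),\qquad x^\sigma_{k+i}=-x_i^\sigma.$$

Then $\|\nu_\sigma\|=1$ and $\langle\nu_\sigma,x_i^\sigma\rangle=1$ for $i\le k$, so $(\nu_\sigma,0)$ is feasible for $(P_0)$.

By assumption, $s\sigma/\sqrt n$ is a convex combination of the $v_i$. The same combination of the $x_i^\sigma$ has first coordinate $(1-s^2)/c=c$, so it equals $\nu_\sigma$. Hence $\nu_\sigma\in S(X^\sigma)$, and every feasible $w$ satisfies $\langle w,\nu_\sigma\rangle\ge1$. It follows that $\gamma(X^\sigma)=1$ and $\nu(X^\sigma)=\nu_\sigma$.

Let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. Only the first coordinates of the data change, and

$$\|X^\sigma-X^{\sigma^j}\|\le 2s^2/(c\rho n).$$

The unit vector $(0,\sigma/\sqrt n)$ makes angle $\pi/2-\psi$ with $\nu_\sigma$. So its inner product with $A(X^\sigma)$ is at least $\sin(\psi-\theta)$. Write $A_j$ for the component of $A$ along the $j$th coordinate of $R^n$. Averaging over uniform $\sigma$ gives

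$$\sin(\psi-\theta)\le\frac1{\sqrt n}\sum_{j=1}^n\mathbb E\big[\sigma_jA_j(X^\sigma)\big]=\frac1{2\sqrt n}\sum_{j=1}^n\mathbb E\big[\sigma_j\big(A_j(X^\sigma)-A_j(X^{\sigma^j})\big)\big].$$

Thus some pair $X^\sigma,X^{\sigma^j}$ satisfies (3.1).

Dividing the two bounds in (3.1) yields

$$L(A)\ge\rho\sqrt n\,\cos\theta\,(\cot\psi-\epsilon\cot^2\psi).$$

The choice $\tan\psi=2\epsilon$ gives (3.2). □

Taking all vertices of the cube gives $\rho\sqrt n=\sqrt{\log_2k}$ when $k=2^n$. To match Theorem 2.4 we need $\sqrt{2\ln k}$ instead. We obtain it from a small part of a much larger cube, by the random covering argument of rate-distortion theory.

**Lemma 3.2** *Let $m\ge2$ be an integer, $n=m^4$, and $k\ge n^4\exp(m^2/2)$. There are $u_1,\dots,u_k\in\{-1,1\}^n$ whose convex hull contains $[-\rho,\rho]^n$, where $\rho=1/m-2/n$.*

**Proof.** Fix $g$ with $\|g\|_1=1$, and choose signs with $\sigma_jg_j=|g_j|$. Let $u$ be uniform on $\{-1,1\}^n$. Let $T$ be the event that $u$ agrees with $\sigma$ in exactly $(n+m^3)/2$ coordinates. This number is an integer.

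We use the bound $\binom nj\ge\exp(nh(j/n))/(n+1)$, where $h$ is the binary entropy in nats (Cover and Thomas 2006, Theorem 11.1.3). For $0\le r\le1$,

$$\ln2-h\Big(\frac{1+r}2\Big)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}\le\frac{r^2}2+\frac{r^4}5.$$

Taking $r=1/m$ and using $n\ge16$,

$$\Pr(T)\ge\frac{\exp(-m^2/2-1/5)}{n+1}\ge\frac{\exp(-m^2/2)}{2n}.$$

Conditional on $T$, the mean of $u$ is $\sigma/m$, so the mean of $g^Tu$ is $1/m$. Since $g^Tu\le1$, the conditional probability that $g^Tu\ge1/m-1/n$ is at least $1/n$.

Now draw $u_1,\dots,u_k$ independently. The probability that all of them have $g^Tu_i<1/m-1/n$ is at most

$$\exp\Big(-\frac{k\exp(-m^2/2)}{2n^2}\Big)\le\exp(-n^2/2).$$

By the volume bound, the unit sphere of the 1-norm has a $1/n$-net in that norm with at most $(2n+1)^n<\exp(n^2/2)$ points. So some choice of the $u_i$ has $\max_ig^Tu_i\ge1/m-1/n$ throughout the net. For this choice, $\max_ig^Tu_i\ge\rho\|g\|_1$ for all $g$. The right side is the support function of $[-\rho,\rho]^n$, which proves the inclusion. □

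**Theorem 3.3** *For all $d\ge2$, even $l\ge4$, and $\epsilon>0$,*

$$\Lambda(\epsilon)\ge\frac{\sqrt{\min(d-1,\lfloor\log_2(l/2)\rfloor)}}{4\epsilon\sqrt{1+\epsilon^2}}.$$

*Hence, for $0<\epsilon\le1$, $\Lambda(\epsilon)$ is within absolute constant factors of $\sqrt{\min(d,\ln l)}/\epsilon$.*

*Furthermore, there is an absolute constant $l_0$ such that (1.1) holds for $l\ge l_0$, $d\ge1+4\ln^2l$, and all $\epsilon>0$. In these dimensions,*

$$\Lambda(\epsilon)=(1+o(1))\,\frac1\epsilon\sqrt{\frac{\ln l}8}$$

*as $l\to\infty$ and $\epsilon\to0$, at any relative rate.*

**Proof.** For the first bound, let $n=\min(d-1,\lfloor\log_2k\rfloor)$. Apply Lemma 3.1 with $\rho=1$ to all vertices of the $n$-cube, repeated if necessary. Theorems 2.4 and 2.5 give the matching order.

For (1.1), let $m=\lfloor\sqrt{2\ln k}\rfloor-1$. Then $m^2/2\le\ln k-\sqrt{2\ln k}+1/2$, so $m^{16}\exp(m^2/2)\le k$ for large $k$. Lemma 3.2 applies with $n=m^4\le4\ln^2l$, and for large $l$,

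$$\rho\sqrt n=m-2/m^2\ge\sqrt{2\ln l}-3.$$

Now use (3.2) and Theorem 2.4. □

The first bound does not rely on distant training vectors. For $\epsilon\le1$, all vectors in its construction have norm at most $5$.

We can now say how far convergence of a smooth penalty can be improved.

**Corollary 3.4** *Suppose $d\ge1+4\ln^2l$. As $l\to\infty$ and $\beta/\ln l\to\infty$, the infimum of $\operatorname{err}(A_\Psi)$ over all admissible $\beta$-smooth penalties is*

$$(1+o(1))\sqrt{\frac{\ln l}{2\beta}}.$$

**Proof.** Theorem 2.4 gives the upper bound. If $\operatorname{err}(A_\Psi)\le\epsilon$, then Lemma 2.2 and (1.1) give

$$\epsilon\sqrt{1+\epsilon^2}\ge\frac{\sqrt{2\ln l}-3}{4+2\sqrt\beta}.$$

The right side tends to zero and is asymptotic to $\sqrt{(\ln l)/(2\beta)}$. □

At the same smoothness, the quadratic penalty has error exactly $\sqrt{(l-2)/(8\beta)}$.

Next we allow training sets of all sizes. In finite dimensions, Theorem 2.5 gives accurate rules whose sensitivity does not depend on $l$. In infinite dimensions this fails, and the square-root continuity of the exact solution is essentially the best possible.

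**Corollary 3.5** *Let $d=\infty$, and take one rule for each even $l\ge4$, all with error at most $\epsilon$, where $0<\epsilon<\infty$. Let $\omega(\delta)$ be the supremum of $\|A(X)-A(X')\|$ over all $l$ and all $X,X'\in\mathcal X$ with $\|X-X'\|\le\delta$. Then*

$$\liminf_{\delta\to0}\frac{\omega(\delta)}{\sqrt{2\delta}}\ge c(\epsilon)>0,$$

*where $c(\epsilon)\to1$ as $\epsilon\to0$. The hard-margin rule itself has $\omega(\delta)\le\sqrt{2\delta}$.*

**Proof.** Fix $\psi$ with $\theta=\arctan\epsilon<\psi<\pi/2$. Apply (3.1) with $k=2^n$ and $\rho=1$. For $\delta_n=2\sin^2\psi/(n\cos\psi)$,

$$\frac{\omega(\delta_n)}{\sqrt{2\delta_n}}\ge\sqrt{\cos\psi}\;\frac{\sin(\psi-\theta)}{\sin\psi}.$$

Since $\omega$ is nondecreasing and $\delta_{n+1}/\delta_n\to1$, the same bound holds for the lower limit. Let $c(\epsilon)$ be the supremum of the right side over $\psi$. Taking $\psi=\sqrt\theta$ for small $\theta$ shows that $c(\epsilon)\to1$. The last claim follows from Lemma 2.1. □

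Finally, the lower bound does not require arbitrary perturbations in feature space. Consider the Gaussian kernel $\exp(-\|x-x'\|^2/2)$ on $R^p$. Define $\Lambda_\gamma(\epsilon)$ like $\Lambda(\epsilon)$, but for input data whose feature-space margin is at least $\gamma$, with perturbations measured in $R^p$.

**Corollary 3.6** *For $l\ge l_0$, $p\ge1+4\ln^2l$, and $\epsilon>0$, the lower and upper limits of $\gamma\Lambda_\gamma(\epsilon)$ as $\gamma\to0$ lie between the two bounds in (1.1).*

**Proof.** The feature map

$$\phi(x)=\exp(-\|x\|^2/2)\,\big(1,\ x,\ x^{\otimes2}/\sqrt{2!},\ \dots\big)$$

is 1-Lipschitz. The upper bound follows by applying Theorem 2.4 to the vectors $\phi(x_i)/\gamma$.

The derivative $J$ of $\phi$ at $0$ is a linear isometry. Take the finitely many data sets $X^\sigma$ used to prove (1.1), regarded as inputs in $R^p$. Fix $\eta>0$ and put $\tau=(1+\eta)\gamma$. As $\gamma\to0$,

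$$\big(\phi(\tau x_i^\sigma)-\phi(0)\big)/\tau\to Jx_i^\sigma.$$

A common translation of the feature vectors changes neither margin nor normal. By Lemma 2.1, the margin is the distance from $0$ to $S(X)$, and both it and the normal are continuous in the data. So the inputs $\tau X^\sigma$ have feature-space margin $\tau(1+o(1))\ge\gamma$, and their normals tend to $J\nu_\sigma$.

The averaging in Lemma 3.1 now applies in the range of $J$, with $\theta+o(1)$ in place of $\theta$ and with distances multiplied by $\tau$. Thus the lower limit of $(1+\eta)\gamma\Lambda_\gamma(\epsilon)$ is at least the lower bound in (1.1). Let $\eta\to0$. □

## 4 Conclusions

Lin's two formulations lie on a trade-off that no rule can escape. The exact penalty has error zero for large $C$, so by Theorem 3.3 its sensitivity is then infinite. The quadratic penalty has finite sensitivity, but the product of its error and sensitivity grows at least like $\sqrt l$ along multiples of four. In high dimensions, for large $l$ and small error, the best possible product is asymptotically $\sqrt{(\ln l)/8}$, and the convex penalty $\Psi_\beta$ achieves it.

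These are worst-case results about the normal of the hyperplane. Two constants remain undetermined. For fixed $\epsilon$ and $l\to\infty$, the two sides of (1.1) differ by the factor $\sqrt{1+\epsilon^2}$. When $d$ is small compared with $\ln^2l$, we have determined $\Lambda(\epsilon)$ only up to an absolute factor.
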